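\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pf}[1]{\par\vspace{.05in}{\bf Proof of #1:}}
\newcommand{\done}{\hfill\rule{.08in}{.08in}\par\vspace{.05in}}

\title{\LARGE\bf Fast Consensus over Large Directed Graphs:\\
The Fewest Arcs for Almost Every Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The algebraic connectivity of a simple directed graph with $n$ vertices and $m$ arcs, which is the exponential rate of continuous-time consensus over it, is at most $m/(n-1)$. Lu, Gamarra, and Liu constructed graphs that come within $1$ of this bound. This paper determines all pairs $(n,m)$ for which the bound is attained. For any fixed $\eta>0$ and large $n$, it also constructs graphs that come within $n^{-2+\eta}$ of the bound for all but a vanishing fraction of the values of $m$, and within $n^{-1+\eta}$ whenever the arc density is bounded away from $0$ and $1$. Consequently, the smallest number of arcs that achieves rate at least $\alpha$ is exactly $\lceil\alpha(n-1)\rceil$ for all $\alpha\in[0,n]$ outside a set of measure $O(n^{20/21})$.
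\end{abstract}

\section{Introduction}

Consider $n\ge2$ agents that try to agree on a common value by running $\dot x=-Lx$, where $L$ is the Laplacian matrix of a simple directed graph $\G$ \cite{olfati}. For $i\ne j$, the $ij$th entry of $L$ is $-1$ if $(j,i)$ is an arc and $0$ otherwise, and the diagonal of $L$ lists the in-degrees. Hence $L\1=0$, where $\1$ is the all-ones vector. The other $n-1$ eigenvalues, which are those of the map induced by $L$ on $\C^n/\langle\1\rangle$, will be called nontrivial. Their smallest real part is the algebraic connectivity $a(\G)$. It is the worst-case exponential rate at which disagreement decays.

Let $a^*(n,m)$ be the largest algebraic connectivity of a simple directed graph with $n$ vertices and $m$ arcs. For $\alpha\in[0,n]$, let $m^*(n,\alpha)$ be the smallest $m$ with $a^*(n,m)\ge\alpha$. These are the best rate for a given budget and the least budget for a given rate. Since the nontrivial eigenvalues sum to $\tr L=m$,
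\begin{equation}\label{eq:trace}
a^*(n,m)\le\frac{m}{n-1},\qquad m^*(n,\alpha)\ge\lceil\alpha(n-1)\rceil .
\end{equation}

The design problem and this trace bound appear in \cite{nsm} and \cite{lgl}. The work closest to ours is that of Lu, Gamarra, and Liu \cite{lgl}. Their main result \cite[Theorem 4]{lgl} gives, for all $n$ and $m$, an almost regular graph with algebraic connectivity $\lfloor\frac m{n-1}\rfloor$; see also \cite{lul}. This attains the trace bound when $n-1$ divides $m$. In general it leaves a gap of up to $1$ in $a^*(n,m)$ and up to $n-2$ arcs in $m^*(n,\alpha)$. Nishikawa and Motter showed that the nontrivial eigenvalues can all coincide only at an integer \cite{nm}. Attaining the trace bound, however, requires only equal real parts, and regular tournaments achieve this at the value $n/2$ for odd $n$ \cite[Theorem 2.2]{barrett}.

This paper sharpens the result of \cite{lgl} in two ways. Section~\ref{sec:exact} finds every pair $(n,m)$ for which the trace bound is attained. Section~\ref{sec:near} reduces the gap from $1$ to $n^{-2+\eta}$, for any fixed $\eta>0$ and all but a vanishing fraction of the values of $m$ as $n\to\infty$. A single arc raises the trace bound by $\frac1{n-1}$, which is much more than this gap when $\eta$ is small. We therefore obtain the exact value of $m^*(n,\alpha)$ for all but a vanishing fraction of the rates $\alpha$.

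\section{Exactly Optimal Directed Graphs}\label{sec:exact}

Throughout the paper, $0\le m\le n(n-1)$ and
\begin{gather*}
N=n-1,\quad \mu=m/N,\quad \kappa=\lfloor\mu\rfloor,\quad \theta=\mu-\kappa,\\
k=\min\{\kappa,N-\kappa\},\qquad \varepsilon(n,m)=\mu-a^*(n,m).
\end{gather*}
We write $\|x\|$ for the distance from a real number $x$ to the nearest integer, $J$ for an all-ones matrix, and $M'$ for the transpose of $M$.

\begin{theorem}\label{th:exact}
The equality $a^*(n,m)=\frac m{n-1}$ holds if, and only if, either $\theta=0$, or
\[
\theta=\tfrac12\quad\text{and}\quad n\le k^2+k+1 .
\]
In the second case, there is an optimal graph whose nontrivial eigenvalues all equal $\mu\pm\frac{\sqrt3}2\ii$.
\end{theorem}

For odd $n$, the second case covers $n-2\sqrt n+O(1)$ values of $m$. As an example, let vertices $1,\ldots,7$ have the in-neighbor sets
\[
\{2,5\},\{3,5\},\{1,5\},\{2,5,6\},\{6,7\},\{1,2\},\{2,4\}.
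\]
This graph comes from the proof below. It has $15$ arcs and algebraic connectivity $5/2$, whereas the construction of \cite{lgl} gives $2$.

Our graphs are built from the following objects. A square integer matrix is called \emph{signed} if each column is labeled positive or negative, the off-diagonal entries of positive columns lie in $\{0,1\}$, and those of negative columns lie in $\{0,-1\}$. The first lemma turns signed matrices into a graph by a rank-one shift, a device that goes back to Brauer \cite{brauer}.

\begin{lemma}\label{lm:stack}
Let $M_1,M_2,\ldots$ be signed matrices with $N$ columns in total, $\kappa$ of them positive. Let $n_i^+$ and $n_i^-$ count the positive and negative columns of $M_1,\ldots,M_{i-1}$. Suppose that every row sum of each $M_i$ lies in $[-n_i^+,n_i^-+1]$. Then there is a simple directed graph with $n$ vertices and $\kappa N+\sum_i\tr M_i$ arcs whose nontrivial eigenvalues are those of the matrices $\kappa I+M_i$.
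\end{lemma}

\pf{Lemma \ref{lm:stack}}
Start from the block diagonal matrix $\diag(0,M_1,M_2,\ldots)$, whose first block is $1\times1$ and labeled negative. If a row of $M_i$ has sum $w>0$, insert $-1$ in $w$ negative columns to the left of $M_i$. If it has sum $w<0$, insert $1$ in $|w|$ positive columns to the left of $M_i$. The hypothesis provides enough columns. The result is a signed, block lower triangular matrix $M$ with $M\1=0$.

Let $v$ be the indicator vector of the positive columns, and put $L=\kappa I+M-\1v'$. Its off-diagonal entries lie in $\{0,-1\}$ and $L\1=0$, so it is the Laplacian matrix of a simple directed graph. On $\C^n/\langle\1\rangle$ it acts as $\kappa I+M$. This gives the nontrivial eigenvalues, and their sum is the number of arcs.
\done

For $t\ge1$, define two $t\times t$ matrices $P$ and $Q$. The last column of $P$ is $\1$, the entries of $P$ below the diagonal are $-1$, and all its other entries are $0$. The matrix $Q$ is the identity with its last row replaced by $\1'$. The $ij$th entry of $PQ$ is $0$ for $j<i$ and $1$ for $j\ge i$. Thus $PQ$ is upper triangular with unit diagonal.

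\begin{lemma}\label{lm:omega}
The matrix
\[
\Omega_t=\begin{bmatrix}I&-Q\\P&0\end{bmatrix}
\]
is signed with exactly one positive column. Its row sums lie in $[1-t,1]$, and its characteristic polynomial is $(z^2-z+1)^t$.
\end{lemma}

\pf{Lemma \ref{lm:omega}}
Column $t$ is the positive one. The row sums are $0,\ldots,0,1-t$ in the upper half and $1,0,\ldots,2-t$ in the lower half. Finally, $\det(zI-\Omega_t)=\det(z(z-1)I+PQ)$.
\done

The necessity part of the theorem rests on a second-moment inequality.

\begin{lemma}\label{lm:second}
Write the nontrivial eigenvalues of a simple directed graph with $n$ vertices and $m$ arcs as $\lambda_j=\mu+x_j+\ii y_j$, with $x_j,y_j$ real. Then
\[
\textstyle\sum_j(x_j^2-y_j^2)\ge n\|\mu\|^2-\min\{\mu,n-\mu\}^2 .
\]
\end{lemma}

\pf{Lemma \ref{lm:second}}
The diagonal entries of $L$ are integers, and $L_{uv}L_{vu}\ge0$ for $u\ne v$. Hence
\[
\textstyle\mu^2+\sum_j(x_j^2-y_j^2)=\tr\big((L-\mu I)^2\big)\ge n\|\mu\|^2 .
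\]
The complement graph has Laplacian matrix $nI-J-L$ and nontrivial eigenvalues $n-\lambda_j$. The same computation for that graph replaces $\mu^2$ by $(n-\mu)^2$.
\done

\pf{Theorem \ref{th:exact}}
Suppose that $a(\G)=\mu$. The $x_j$ are then nonnegative and sum to zero, so they all vanish. The rational number $2\mu=\lambda_j+\bar\lambda_j$ is an algebraic integer, and therefore $\theta\in\{0,\frac12\}$. If $\theta=\frac12$, then $\prod_j(\lambda_j-\kappa)$ is a nonzero integer. The inequality of arithmetic and geometric means gives
\[
\textstyle\sum_j(\frac14+y_j^2)=\sum_j|\lambda_j-\kappa|^2\ge N .
\]
Since $\min\{\mu,n-\mu\}=k+\frac12$, Lemma \ref{lm:second} yields $(k+\frac12)^2\ge\frac n4+\frac{3N}4$. This is the inequality $n\le k^2+k+1$.

For the converse, the case $\theta=0$ is contained in \cite[Theorem 4]{lgl}. Let $\theta=\frac12$ and $n\le k^2+k+1$. Then $N$ is even and $k\le N/2\le k(k+1)/2$, so we can write $N/2=t_1+\cdots+t_k$ with integers $1\le t_i\le i$.

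If $k=\kappa$, take $M_i=\Omega_{t_i}$. Its row sums lie in $[1-i,1]$, and $n_i^+=i-1$. If $k=N-\kappa$, take $M_i=I-\Omega_{t_i}$ with all labels reversed. Its row sums lie in $[0,i]$, and $n_i^-=i-1$. In both cases there are $\kappa$ positive columns, and each $M_i$ has trace $t_i$ and eigenvalues $\frac12\pm\frac{\sqrt3}2\ii$. Lemma \ref{lm:stack} gives the required graph, which has $\kappa N+N/2=m$ arcs.
\done

Moments also limit how closely the trace bound can be approached.

\begin{proposition}\label{pr:lower}
For all $n$ and $m$, the gap $\varepsilon=\varepsilon(n,m)$ satisfies
\begin{align}
24N^4\varepsilon&\ge\|2m^3/N\|,\label{eq:low1}\\
4N^2\varepsilon^2&\ge n\|\mu\|^2-\min\{\mu,n-\mu\}^2.\label{eq:low2}
\end{align}
\end{proposition}

\pf{Proposition \ref{pr:lower}}
In an optimal graph, $x_j\ge-\varepsilon$ and $\sum_jx_j=0$, so $\sum_j|x_j|\le2N\varepsilon$. Together with Lemma \ref{lm:second}, this proves \eqref{eq:low2}. Next,
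\[
\textstyle N\sum_j(\lambda_j-\mu)^3=N\tr(L^3)-3m\tr(L^2)+2m^3/N,
\]
and the right side has absolute value at least $\|2m^3/N\|$. The left side equals $N\sum_jx_j(x_j^2-3y_j^2)$. Gershgorin's theorem gives $|\lambda_j-N|\le N$, so $|\lambda_j-\mu|\le2N$ and $|x_j^2-3y_j^2|\le12N^2$. This proves \eqref{eq:low1}.
\done

\section{Nearly Optimal Directed Graphs}\label{sec:near}

We now allow an arbitrary fractional part $\theta$. The accuracy of the construction depends on a rational approximation of $\mu$, and it improves as the denominator grows.

\begin{theorem}\label{th:main}
For each $\delta\in(0,\frac1{10}]$ there is an $n_0$ with the following property. Let $n\ge n_0$ and $k\ge n^{1-\delta}$, and let $p/q$ be a reduced fraction with
\begin{equation}\label{eq:pq}
|\mu-p/q|\le q^{-2},\qquad 1\le q\le n^{1-9\delta}.
\end{equation}
Then there is a simple directed graph with $n$ vertices and $m$ arcs all of whose nontrivial eigenvalues satisfy
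\[
\Big|\re\lambda-\frac m{n-1}\Big|\le\frac{n^{10\delta}}{nq}.
\]
For fixed $\delta$, it can be constructed in time polynomial in $n$.
\end{theorem}

The theorem has two consequences, which are proved at the end of the section.

\begin{corollary}\label{co:gap}
Fix $\delta\in(0,\frac1{10}]$ and let $n$ be sufficiently large. Then $\varepsilon(n,m)\le n^{-1+10\delta}$ whenever $k\ge n^{1-\delta}$. Moreover,
\[
\varepsilon(n,m)\le n^{-2+20\delta}
\]
for all but $O(n^{2-\delta})$ values of $m\in\{0,\ldots,n(n-1)\}$.
\end{corollary}

\begin{corollary}\label{co:arcs}
For all $\alpha\in[0,n]$ outside a set of Lebesgue measure $O(n^{20/21})$,
\[
m^*(n,\alpha)=\lceil\alpha(n-1)\rceil .
\]
\end{corollary}

For comparison, the graphs of \cite{lgl} need $\lceil\alpha\rceil(n-1)$ arcs to reach rate $\alpha$.

Proposition \ref{pr:lower} shows that two features of these results cannot be avoided. First, the gap does not in general decay faster than polynomially: if $N$ is an odd prime that does not divide $m$, then \eqref{eq:low1} gives $\varepsilon(n,m)\ge1/(24N^5)$. Second, some lower bound on $k$ is needed: if $\|\mu\|\ge\frac14$ and $\min\{\mu,n-\mu\}\le\sqrt n/8$, then \eqref{eq:low2} gives $\varepsilon(n,m)\ge1/(10\sqrt n)$.

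The proof of Theorem \ref{th:main} has three parts. We first find complex matrices with integer diagonal whose eigenvalues have real parts very close to $\theta$. We then reproduce their spectra with signed matrices, without creating any additional eigenvalue. Finally, we fit the signed matrices to the prescribed $n$ and $m$.

For a sequence $d=(d_1,\ldots,d_\ell)$ of integers and $x\in\C$, let $R(d,x)$ be the $\ell\times\ell$ matrix with diagonal $d$, all entries below the diagonal equal to $x$, and all entries above it equal to $-\bar x$. Its off-diagonal part is skew-Hermitian. That a large skew term can equalize the real parts of a spectrum is the principle of stabilization by rotation \cite{cdi}. For $R(d,x)$, the error is controlled by the odd moments among
\[
\textstyle\omega_j(d)=\sum_{u=1}^\ell(d_u-\theta)^j .
\]

\begin{lemma}\label{lm:ring}
Suppose that $|d_u-\theta|\le\Delta$ for all $u$, and that $|\re x|\ge t\ge8\Delta>0$. Then every eigenvalue $z$ of $R(d,x)$ satisfies
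\[
|\re z-\theta|\le\frac2\ell\sum_{j\ \mathrm{odd}}t^{1-j}|\omega_j(d)| .
\]
\end{lemma}

\pf{Lemma \ref{lm:ring}}
Write $R=R(d,x)$ and $\xi=\re z$. The Hermitian part of $R$ is $\diag(d)$, so $\xi$ is a convex combination of the $d_u$. In particular, $|d_u-\xi|\le2\Delta$.

The determinant of $R-zI+wJ$ is affine in $w$, and this matrix is triangular for $w=\bar x$ and for $w=-x$. Interpolating at $w=0$, where the determinant vanishes, gives
\[
\textstyle x\prod_u(d_u-z+\bar x)+\bar x\prod_u(d_u-z-x)=0 .
\]
The two products therefore have equal moduli. With $\zeta=|\re x|+\ii\im(z+x)$, this says that $\sum_u\psi(d_u-\xi)=0$, where, for real $|w|\le2\Delta$,
\[
\psi(w)=\frac{1}{2\re(\zeta^{-1})}\log\Big|\frac{\zeta+w}{\zeta-w}\Big|
=\sum_{j\ \mathrm{odd}}\gamma_jw^j
\]
and $\gamma_j=\re(\zeta^{-j})/(j\re(\zeta^{-1}))$. We have $\gamma_1=1$. Since $|\cos j\phi|\le j|\cos\phi|$ for odd $j$, we also have $|\gamma_j|\le|\zeta|^{1-j}\le t^{1-j}$. On $[-2\Delta,2\Delta]$, the derivative of $\psi$ is thus at least $1-\sum_{j=3,5,\ldots}j4^{1-j}>\frac12$. Consequently,
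\begin{align*}
\tfrac\ell2|\xi-\theta|
&\le\Big|\sum_u\big(\psi(d_u-\theta)-\psi(d_u-\xi)\big)\Big|\\
&=\Big|\sum_{j\ \mathrm{odd}}\gamma_j\omega_j(d)\Big| ,
\end{align*}
and the claim follows.
\done

The fraction $p/q$ enters only through the following standard fact.

\begin{lemma}\label{lm:dense}
Under \eqref{eq:pq}, for every real $\beta$ there is an integer $0\le i<q$ with $\|i\theta+\beta\|\le2/q$.
\end{lemma}

\pf{Lemma \ref{lm:dense}}
Modulo $1$, the numbers $ip/q$ run through all multiples of $1/q$, and $i\theta$ is within $1/q$ of $ip/q$.
\done

We next make the odd moments small. The starting point is that B-spline weights reproduce polynomials \cite{schoenberg}, which is also the basis of dithered quantization \cite{dither}. Finite differences then remove most of the rounding error.

\begin{lemma}\label{lm:diag}
For each odd $H\ge3$ there is a $c>0$, depending only on $H$, with the following property. Assume \eqref{eq:pq}, and let $\ell$ and $\sigma$ be integers with $q+|\sigma-\theta\ell|\le c\ell$. Then there is a nondecreasing integer sequence $d$ of length $\ell$ and sum $\sigma$ which contains both $0$ and $1$ and satisfies $|d_u-\theta|\le H+1$ for all $u$, and
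\[
|\omega_j(d)|\le2\,j!/q,\qquad j=3,5,\ldots,H .
\]
\end{lemma}

\pf{Lemma \ref{lm:diag}}
Implied constants in this proof depend only on $H$. Let $B$ be the density of a sum of $2H+2$ independent uniform variables on $[-\frac12,\frac12]$. It is even, continuous, and positive exactly on $(-H-1,H+1)$. Its Fourier transform $(\sin(\pi y)/(\pi y))^{2H+2}$ vanishes to order $2H+2$ at every nonzero integer. For $0\le j\le H$, the periodization of $w^jB(w)$ therefore has no nonconstant Fourier term, and so it equals $\int w^jB(w)\,dw$. Hence the weights $B(v-\theta)$, $v\in\mathbb Z$, sum to $1$, and their odd moments about $\theta$ vanish up to order $H$.

We specify $d$ through the multiplicity $\nu_v$ of each integer $v$. Put $\Lambda=q+|\sigma-\theta\ell|$. Start with $\nu_v=\lfloor\ell B(v-\theta)\rfloor$. Change $\nu_1$ to make $\sum_vv\nu_v=\sigma$, and then change $\nu_0$ to make $\sum_v\nu_v=\ell$. Both changes are $O(\Lambda)$, and so are the resulting moments $\omega_3,\omega_5,\ldots,\omega_H$.

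A move of order $g$ adds $(-1)^{g-v}\binom gv$ to $\nu_v$ for $0\le v\le g$. It changes $\omega_j$ by the $g$th forward difference of $(v-\theta)^j$ at $v=0$. This difference is $0$ for $g>j$, is $j!$ for $g=j$, and is $j!(\frac{j-1}2-\theta)$ for $g=j-1$.

For $j=3,5,\ldots,H$ in turn, apply $i$ moves of order $j-1$ and $i_*$ moves of order $j$, where $i_*$ may be negative. The moments of order at most $j-2$, and hence the length and the sum, are unchanged. The moment $\omega_j$ changes by
\[
j!\big(i_*+i\tfrac{j-1}2-i\theta\big).
\]
By Lemma \ref{lm:dense}, some $0\le i<q$ and $i_*=O(\Lambda)$ make $|\omega_j|\le2\,j!/q$. The higher odd moments up to order $H$ remain $O(\Lambda)$.

Only $\nu_0,\ldots,\nu_H$ have been changed, each by $O(\Lambda)$. Each of them was initially at least $\ell\min_{|w|\le H}B(w)-1$. They are therefore all positive if $c$ is small enough.
\done

The next lemma supplies three kinds of signed matrices. The first can open the list in Lemma \ref{lm:stack}. The second corrects divisibility, because $4K+1$ is coprime to $2K$. The third sets the proportion of positive columns.

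\begin{lemma}\label{lm:blocks}
Let $d$ be a sequence of length $\ell$ as in Lemma \ref{lm:diag}. Let $t$ be an integer that is sufficiently large in terms of $H$, and let $K\ge4t^2$ be a prime power with $K\equiv3\pmod4$. Fix one of the two labels and call it rare. There are signed matrices as follows.
\begin{enumerate}
\item[(a)] If $\ell$ is odd, a matrix $M_A$ of order $2K\ell$ with $K\ell$ columns of each label and all row sums in $\{0,1\}$.
\item[(b)] For each integer $0\le b\le\ell$, a matrix $M_B$ of order $(4K+1)\ell$ with $2K\ell+b$ rare columns.
\item[(c)] A matrix $M_C$ of order $2tK\ell$ with $K\ell$ rare columns.
\end{enumerate}
The spectrum of each is a union, with multiplicity, of spectra of matrices $R(d,x)$ with $|\re x|\ge t$. The diagonal entries of $M_B$ and $M_C$ are terms of $d$.
\end{lemma}

\pf{Lemma \ref{lm:blocks}}
Each matrix will be an $\ell\times\ell$ array of square blocks that are upper triangular in a common basis. For each diagonal position, the entries of the blocks at that position form an $\ell\times\ell$ matrix, and the spectrum of the array is the union of the spectra of these matrices.

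Call $(X,Y)$ a \emph{mirror pair} if $X$ and $Y$ are upper triangular in a common basis, and their corresponding diagonal entries have the form $x$ and $-\bar x$ with $|\re x|\ge t$. This property can be checked on the successive quotients of a chain of common invariant subspaces. For a mirror pair, the array with diagonal blocks $d_uI$, blocks $X$ below the diagonal, and blocks $Y$ above it has a spectrum of the required form.

Put $h=(K-1)/2$, and let $T$ be the adjacency matrix of the Paley tournament on $K$ vertices \cite{paley}. It is a $0/1$ matrix with
\begin{gather*}
T\1=T'\1=h\1,\qquad T+T'=J-I,\\
(T-T')^2=J-KI .
\end{gather*}
On $\mathcal V=\C^K/\langle\1\rangle$ we have $T'=-I-T$ and $(2T+I)^2=-KI$. Thus $T$ and $T'$ are simultaneously diagonalizable on $\mathcal V$, with corresponding eigenvalues $\tau=(-1\pm\ii\sqrt K)/2$ and $\bar\tau$. If $x=\pm\ii\tau$, then $\pm\ii\bar\tau=-\bar x$ and $|\re x|=\sqrt K/2\ge t$. This proves the following.

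{\bf Claim:} If every eigenvalue of $G$ is $\pm\ii$, then $G\otimes T$ and $G\otimes T'$, with the second factors acting on $\mathcal V$, form a mirror pair.

For an integer $|w|\le K$, let $E(w)$ be the $K\times K$ matrix whose first $|w|$ columns equal $\sgn(w)\1$ and whose other columns are zero. It multiplies $\1$ by $w$ and acts as zero on $\mathcal V$. For $S\in\{T,T',E(h)\}$ and an integer $|w|\le h$, put
\[
C(S,w)=\begin{bmatrix}E(w+h)&-S\\S&E(w-h)\end{bmatrix}.
\]
Its first $K$ columns have entries in $\{0,1\}$, its last $K$ columns have entries in $\{0,-1\}$, and its row sums equal $w$. On $\C^2\otimes\langle\1\rangle$ and on the quotient $\C^2\otimes\mathcal V$, it acts respectively as
\[
wI+h\begin{bmatrix}1&-1\\1&-1\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&-1\\1&0\end{bmatrix}\otimes S .
\]
Hence all the $C(S,w)$ are upper triangular in one basis that starts with $\1$, and their first two diagonal entries equal $w$. The other diagonal entries do not depend on $w$. They vanish for $S=E(h)$, and by the claim they are those of a mirror pair for $S=T$ and $S=T'$.

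\emph{Part (a).} We first conjugate $R(d,t)$ to a matrix with small entries and row sums in $\{0,1\}$. Let $F_{uv}=(-1)^{u+v}\sgn(u-v)$ and $W_0=\diag(d)+tF$. A diagonal change of signs takes $W_0$ to $R(d,t)$. Since $\ell$ is odd, $F\1=0$, and so $W_0\1=d$.

Choose indices $i,j$ with $d_i=1$ and $d_j=0$. With $e_i,e_j$ the standard basis vectors, put $f=d-e_i$ and $g=e_i-e_j$. Then $g'f=g'\1=0$ and $g'd=1$. The integer matrix
\[
W=(I-fg')W_0(I+fg')
\]
is therefore similar to $R(d,t)$, and $W\1=d-f=e_i$.

Up to sign, each entry of $Fd$ is a difference of two alternating sums of a bounded monotone sequence. So the entries of $f$ and $Ff$ are bounded in terms of $H$ alone. It follows that the entries of $W_0(I+fg')$, and then those of $W$, are $O(t)$, with a constant depending only on $H$. Since $h\ge2t^2-1$, for large $t$ we may define the $uv$th block of $M_A$ as
\[
\begin{cases}
C(T,W_{uv}),&u>v,\\
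C(T',W_{uv}),&u<v,\\
d_uI+C(E(h),W_{uu}-d_u),&u=v.
\end{cases}
\]
This matrix is signed, with half of its columns positive, and its row sums are those of $W$. Each of the first two diagonal positions of the blocks yields the matrix $W$. Every other position yields some $R(d,x)$ with $|\re x|\ge t$.

\emph{Part (b).} Let $\rho_+$ and $\rho_-$ be row vectors of length $2K$. The first has $2t^2$ entries $1$ among its first $K$ positions, the second has $2t^2$ entries $-1$ among its last $K$ positions, and all other entries are zero. For $\chi_1,\ldots,\chi_\ell\in\{0,1\}$, put
\begin{align*}
X_v&=\begin{bmatrix}C(T,t)&0&\chi_v\1\\0&C(T,t)&(\chi_v-1)\1\\\rho_+&\rho_-&0\end{bmatrix},\\
Y_v&=\begin{bmatrix}C(T',-t)&0&(\chi_v-1)\1\\0&C(T',-t)&\chi_v\1\\\rho_-&\rho_+&0\end{bmatrix}.
\end{align*}
Let block column $v$ of $M_B$ have $d_vI$ on the diagonal, $X_v$ below it, and $Y_v$ above it. Its first $4K$ columns comprise $2K$ of each label. Its last column is positive if $\chi_v=1$ and negative if $\chi_v=0$. So the $\chi_v$ can be chosen to give $2K\ell+b$ rare columns.

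The vectors of the form $(y_1\1,y_2\1,y_3)$ make up a common invariant subspace of all the $X_v$ and $Y_v$. On the line $y_1=y_2$, $y_3=0$, the matrices $X_v$ and $Y_v$ act as $t$ and $-t$. On the quotient of the subspace by this line, in the coordinates $(y_1-y_2,y_3)$, they act as
\[
\begin{bmatrix}t&1\\2t^2&0\end{bmatrix}
\]
and its negative. The displayed matrix has eigenvalues $2t$ and $-t$. On the quotient of the whole space by the subspace, they act as two copies of $C(T,t)$ and $C(T',-t)$ modulo $\langle\1\rangle$. In all three cases the induced maps form a mirror pair and do not depend on $v$. Hence $M_B$ has a spectrum of the required form.

\emph{Part (c).} Use the $t\times t$ matrices $P$ and $Q$ of Section~\ref{sec:exact}, and apply $E$ to a matrix entry by entry. Put
\begin{align*}
X&=\begin{bmatrix}E(2tQP)&-Q\otimes T\\P\otimes T&0\end{bmatrix},\\
Y&=\begin{bmatrix}0&-Q\otimes T'\\P\otimes T'&E(-2tI)\end{bmatrix}.
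\end{align*}
Each entry of $QP$ is a sum of at most $t$ entries from the corresponding column of $P$. Since $2t^2\le K$, the matrices are well defined. In both, the $K$ columns corresponding to the last column of $P$ have entries in $\{0,1\}$, and all other columns have entries in $\{0,-1\}$.

On $\C^{2t}\otimes\mathcal V$, they act as $G\otimes T$ and $G\otimes T'$, where $G=\left[\begin{smallmatrix}0&-Q\\P&0\end{smallmatrix}\right]$. The characteristic polynomial of $G$ is $\det(z^2I+PQ)=(z^2+1)^t$, so the claim applies. On $\C^{2t}\otimes\langle\1\rangle$, after the change of basis $\diag(Q,I)$, they act as
\[
\begin{bmatrix}2tPQ&-hI\\hPQ&0\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}0&-hI\\hPQ&-2tI\end{bmatrix}.
\]
Interleaving the two halves of the coordinates makes these block upper triangular. Their diagonal blocks are $Z=\left[\begin{smallmatrix}2t&-h\\h&0\end{smallmatrix}\right]$ and $Z-2tI$, respectively. The eigenvalues of $Z$ are $x=t\pm\ii\sqrt{h^2-t^2}$, and $x-2t=-\bar x$.

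Thus $(X,Y)$ is a mirror pair, and so is $(-X,-Y)$. Form $M_C$ with diagonal blocks $d_uI$, using the first pair if the rare label is positive and the second if it is negative.
\done

We can now describe the construction. Lemma \ref{lm:stack} calls for $\kappa$ positive and $N-\kappa$ negative columns. Let the rare label be one that is needed exactly $k$ times.

\vspace{.05in}
{\em Algorithm 1:} Given $\delta,n,m,q$ as in Theorem \ref{th:main}, put $r=\theta N=m-\kappa N$ and $t=\lceil4n^\delta\rceil$. Let $H$ be the least odd integer with $H\ge2/\delta$. Let $K$ be the least number of the form $3^{2i+1}$ with $K\ge4t^2$, so that $K<36t^2$.

\emph{Step 1.} Choose integers $\ell_3\in[n/t^8,2n/t^8]$ and $\sigma_3$ with $|\sigma_3-\theta\ell_3|\le2/q$. Put
\[
s=\Big\lfloor\frac{N-2k}{2(t-1)K\ell_3}\Big\rfloor .
\]

\emph{Step 2.} Choose integers $\ell_2\in[n/t^4,2n/t^4]$ and $\sigma_2$ with $|\sigma_2-\theta\ell_2|\le8K/q$ and, modulo $4K$,
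\[
\ell_2\equiv N-2K-2stK\ell_3,\qquad\sigma_2\equiv r .
\]

\emph{Step 3.} Define $\ell_1$, $\sigma_1$, and $b$ by
\begin{align}
N&=2K\ell_1+(4K+1)\ell_2+2stK\ell_3,\label{eq:order}\\
r&=2K\sigma_1+(4K+1)\sigma_2+2stK\sigma_3,\label{eq:sum}\\
k&=K\ell_1+(2K\ell_2+b)+sK\ell_3.\label{eq:rare}
\end{align}

\emph{Step 4.} Apply Lemma \ref{lm:diag} to the pairs $(\ell_i,\sigma_i)$, $i=1,2,3$. From the three sequences, build $M_A$, $M_B$, and $M_C$, respectively. Output the graph that Lemma \ref{lm:stack} assigns to the list consisting of $M_A$, $M_B$, and $s$ copies of $M_C$.
\hfill$\Box$
\vspace{.05in}

From here on, implied constants depend only on $\delta$.

\begin{lemma}\label{lm:feasible}
For sufficiently large $n$, every step of Algorithm 1 can be carried out, and the output has $n$ vertices and $m$ arcs. Moreover, for $i=1,2,3$,
\begin{equation}\label{eq:est}
\ell_i\ge\frac n{t^8},\qquad
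\frac{|\sigma_i-\theta\ell_i|}{\ell_i}=O\Big(\frac{t^9}{nq}\Big).
\end{equation}
\end{lemma}

\pf{Lemma \ref{lm:feasible}}
The hypotheses give $k\ge4n/t$, $q=O(n/t^9)$, and $t^9=o(n)$.

The interval in Step 1 contains $q$ consecutive integers, so Lemma \ref{lm:dense} provides $\ell_3$ and $\sigma_3$. The interval in Step 2 contains $q$ consecutive members $\ell_0+4Ki$, $0\le i<q$, of the required residue class. For $\ell_2=\ell_0+4Ki$ and $\sigma_2=r+4Kj$,
\[
\sigma_2-\theta\ell_2=4K\Big(j-i\theta+\frac{r-\theta\ell_0}{4K}\Big),
\]
so Lemma \ref{lm:dense} provides these as well.

By the congruences in Step 2, $\ell_1$ is an odd integer and $\sigma_1$ is an integer. Hence $b$ is an integer. Subtracting twice \eqref{eq:rare} from \eqref{eq:order} gives
\[
\ell_2-2b=N-2k-2s(t-1)K\ell_3 .
\]
By the choice of $s$, the right side lies in $[0,2tK\ell_3]$. Since $2tK\ell_3=O(n/t^5)$ is smaller than $\ell_2$, we get $0\le b\le\ell_2$.

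In \eqref{eq:rare}, we have $sK\ell_3\le n/t\le k/4$ and $2K\ell_2+b=O(n/t^2)=o(k)$. Therefore
\begin{equation}\label{eq:seed}
K\ell_1\ge k/2,\qquad\ell_1\ge n/(18t^3).
\end{equation}
Also $s=O(t^5)$. Subtracting $\theta$ times \eqref{eq:order} from \eqref{eq:sum} gives
\[
|\sigma_1-\theta\ell_1|\le3|\sigma_2-\theta\ell_2|+st|\sigma_3-\theta\ell_3|,
\]
which is $O(t^6/q)$. This proves \eqref{eq:est} for $i=1$, and the cases $i=2,3$ follow from Steps 1 and 2. The first part of \eqref{eq:est} gives $q/\ell_i=O(1/t)$. Hence $q+|\sigma_i-\theta\ell_i|=o(\ell_i)$, and Lemmas \ref{lm:diag} and \ref{lm:blocks} apply.

It remains to check the hypotheses of Lemma \ref{lm:stack}. By \eqref{eq:order} and \eqref{eq:rare}, the list has $N$ columns, $\kappa$ of them positive. The row sums of $M_A$ lie in $\{0,1\}$. Those of $M_B$ and $M_C$ are bounded in absolute value by their orders plus $H+2$, which is $O(n/t^2)=o(k)$. By \eqref{eq:seed}, $M_A$ alone has at least $k/2$ columns of each label. So the lemma applies.

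Finally, $\tr R(d,x)$ is the sum of $d$. By Lemma \ref{lm:blocks}, the traces of $M_A$, $M_B$, and $M_C$ are thus $2K\sigma_1$, $(4K+1)\sigma_2$, and $2tK\sigma_3$. By \eqref{eq:sum}, the output has $\kappa N+r=m$ arcs.
\done

\pf{Theorem \ref{th:main}}
Every nontrivial eigenvalue of the output has the form $\kappa+z$. Here $z$ is an eigenvalue of some $R(d,x)$ with $|\re x|\ge t$, and $d$ is the sequence built from one of the pairs $(\ell_i,\sigma_i)$. Apply Lemma \ref{lm:ring} with $\Delta=H+1$. We have $\omega_1=\sigma_i-\theta\ell_i$, while $\omega_j=O(1/q)$ for odd $3\le j\le H$, and $|\omega_j|\le\ell_i\Delta^j$ for $j>H$. Thus
\[
|\re z-\theta|\le\frac{2|\sigma_i-\theta\ell_i|}{\ell_i}
+O\Big(\frac1{q\ell_i}\Big)+O(t^{-H}).
\]
By \eqref{eq:est} and $t^{-H}\le n^{-2}$, the right side is $O(n^{9\delta}/(nq))$. It is at most $n^{10\delta}/(nq)$ for large $n$.

Each choice in the construction is a search over at most $n$ integers. The function $B$ in Lemma \ref{lm:diag} is piecewise polynomial with rational coefficients, and all matrices are explicit and have order at most $n$. So the running time is polynomial in $n$.
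\done

\pf{Corollary \ref{co:gap}}
The first assertion is Theorem \ref{th:main} with $p=\kappa$ and $q=1$.

For the second, discard the $O(n^{2-\delta})$ values of $m$ with $k<n^{1-\delta}$. By Dirichlet's approximation theorem \cite{hw}, there is a reduced fraction $p/q$ with $1\le q\le n^{1-9\delta}$ and $|q\mu-p|\le n^{9\delta-1}$. It satisfies \eqref{eq:pq}. If $q>n^{1-10\delta}$, then Theorem \ref{th:main} gives the asserted bound.

Otherwise, $\|qm/N\|\le n^{9\delta-1}$ for some $q\le n^{1-10\delta}$. Fix such a $q$ and let $g=\gcd(q,N)$. As $m$ runs through the residues modulo $N$, the product $qm$ takes each multiple of $g$ exactly $g$ times. So at most $2n^{9\delta}+g$ residues satisfy the inequality. The sum of $\gcd(q,N)$ over $q\le n^{1-10\delta}$ is at most $n^{1-10\delta}$ times the number of divisors of $N$, and the latter is $O(n^\delta)$ \cite{hw}. In total, $O(n^{1-\delta})$ residues are excluded, and each accounts for at most $n+1$ values of $m$.
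\done

\pf{Corollary \ref{co:arcs}}
For $1\le m\le nN$, the rates with $\lceil\alpha N\rceil=m$ form the interval $(\frac{m-1}N,\frac mN]$. By \eqref{eq:trace}, such a rate has $m^*(n,\alpha)\ne m$ only if $\alpha>a^*(n,m)$. The exceptional rates in this interval thus have measure at most $\min\{1/N,\varepsilon(n,m)\}$. By Corollary \ref{co:gap}, the total exceptional measure is $O(n^{1-\delta}+n^{20\delta})$. Take $\delta=1/21$.
\done

\section{Conclusion}

We have determined exactly when a simple directed graph can have algebraic connectivity $m/(n-1)$. For large $n$ and all but a vanishing fraction of the values of $m$, we have also constructed graphs that fall short of this value by much less than the contribution of one arc. This gives the exact minimum number of arcs for all but a vanishing fraction of consensus rates.

The exact value of $a^*(n,m)$ remains unknown in general. When $n-1$ is a large prime, our results place the gap for most $m$ between $1/(24n^5)$ and $n^{-2+o(1)}$, and it would be interesting to find the true exponent. Theorem \ref{th:main} requires $k\ge n^{1-\delta}$, whereas the obstruction \eqref{eq:low2} acts only when $k=O(\sqrt n)$. We do not know how far into the intermediate range the same accuracy extends.

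Two limitations matter for applications. Theorem \ref{th:exact} holds for every $n$, but the threshold $n_0$ obtained in the proof of Theorem \ref{th:main} is very large. In addition, algebraic connectivity describes only the asymptotic rate of consensus, and we have not bounded the transients of the constructed networks.

\end{document}
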